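# Agnostic Federated Learning under Class Imbalance at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Class imbalance in federated learning is commonly corrected by shifting each client's classifier output according to its label distribution. The justification for this correction needs a model class that contains the true posterior and clients that observe every class. This paper removes both assumptions. We propose FedAmend, in which clients take turns amending a shared classifier on the pairs of classes that they can compare. It competes with the best model in the class for every data distribution and every table of class counts. With $N$ clients and $n$ examples, it transmits $O(N\log n)$ models and no examples. Its excess error is bounded by a constant times the value of an explicit convex program. In the worst case over large model classes, no protocol improves on this by more than a universal constant, even with exponentially more communication. We also prove that protocols returning a single model from the class, as weight averaging does, cannot in general compensate for missing classes.

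## 1 Introduction

Federated learning trains a classifier on data that stays with its owners. These owners often see different classes in very different proportions, and many never see some classes at all. The basic question is how much accuracy this imbalance must cost, and which algorithm pays no more than that.

Shen, Wang and Lv (2023) proposed FedShift, which adds the log-ratio of local and global class frequencies to the local logits. They showed that the local optimum is then a global optimum. Their argument concerns infinite data, assumes that the model can represent the true posterior, and needs every local class frequency to be positive. For a restricted model class, shifted local optima need not agree. Reweighting restores agreement only if every class is present, and it performs poorly in their experiments.

In this work, we answer the question in the agnostic setting, where the model class need not fit the data. For every table of class counts we define a quantity $\Phi$ by a convex program over pairs of classes, and prove the following.

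- For any class of $M$ classifiers, FedAmend comes within $O(\Phi(\ln M))$ of the best one in $O(\log n)$ rounds. Each step is one cost-sensitive training problem on one client. The guarantee extends to infinite classes through the growth function (Theorem 1).
- When $M$ exceeds a fixed polynomial in $n$, this rate is minimax optimal among all protocols with up to $\sqrt M$ bits, although one model takes only $\log_2 M$ bits. It is also the optimal rate under differential privacy with unlimited communication (Theorems 2 and 3). The constants do not depend on the table or on the numbers of clients and classes.
- The output must leave the model class. A protocol that returns one member of the class may need of order $\sqrt M/(N2^N)$ bits to improve on giving up all classes that the best single client lacks (Theorem 4).

## 2 Related Works

FedAvg (McMahan et al., 2017) averages locally trained weights. FedProx (Li et al., 2020) and SCAFFOLD (Karimireddy et al., 2020) reduce the resulting client drift, and their guarantees concern smooth optimization. FedLC (Zhang et al., 2022) and FedShift bring logit adjustment (Menon et al., 2021) into local training.

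A second line of work combines classifiers trained on subsets of classes, starting from pairwise coupling (Hastie and Tibshirani, 1998). Ahn, Özgür and Pilanci (2020) derive covering conditions under which accurate local classifiers determine the label. Breitholtz, Listo Zec and Johansson (2025) justify aggregation rules for well-specified or perfect local models. Covering pairs of classes is therefore an established idea. What we add is a finite-sample guarantee that holds when no model in the class is accurate, with a matching lower bound.

For arbitrary splits of the data, Balcan et al. (2012) reach error $O(\mathrm{opt})+\epsilon$ by transmitting examples. Kane et al. (2019) show that error $\mathrm{opt}+\epsilon$ can require $\tilde\Omega(1/\epsilon)$ communication, and they separate proper from improper learning by set disjointness. Under class imbalance with every pair of classes held by some client, we reach $\mathrm{opt}+\epsilon$ with $O(N\log(1/\epsilon))$ models, given enough data. To our knowledge, the agnostic minimax rate under class imbalance was not known.

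Several of our tools are borrowed. Relabeling one class as another recalls swap moves (Boykov et al., 2001), internal regret (Blum and Mansour, 2007) and the model patches of Globus-Harris et al. (2022). The score $\ln(1+r)$ comes from Cesa-Bianchi et al. (2007). Our lower bound combines the hidden-coordinate problems of Shamir (2014) and Braverman et al. (2016) with the chain argument that Bar-Yossef et al. (2004) use for the $\ell_\infty$ distance. The privacy statements use the exponential mechanism (McSherry and Talwar, 2007) and the link between privacy and information cost (McGregor et al., 2010).

Section 3 gives the formulation, the method and the proofs. Section 4 evaluates the rate on standard partitions, and Section 5 concludes.

## 3 FedAmend: Federated Learning with Pairwise Amendments

### 3.1 Problem Formulation

**Class imbalance.** There are $K\ge2$ classes and $N$ clients. Client $i$ holds $n_i\ge1$ examples from $P_i(x,y)=P_i(y)P(x\mid y)$, and all examples are independent. Put

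$$n=\sum_i n_i,\qquad n_{ik}=n_iP_i(k),\qquad \pi_k=\frac1n\sum_i n_{ik},$$

and assume $\pi_k\ge1/n$. The table $(n_{ik})$ is public and may contain zeros. The laws $P(x\mid y)$ are unknown and arbitrary.

The test distribution is $P(x,y)=\pi_yP(x\mid y)$. For a class $\mathcal F$ of classifiers $\mathcal X\to[K]$, write

$$\mathrm{err}(g)=P(g(x)\ne y),\qquad \mathrm{opt}=\inf_{f\in\mathcal F}\mathrm{err}(f).$$

Let $a_{ik}=n_{ik}/\pi_k\le n$, so that the shift used by FedShift is $\ln(a_{ik}/n_i)$. Every bounded $\varphi$ satisfies

$$n_i\,\mathbb E_{P_i}\varphi(x,y)=\mathbb E_P[a_{iy}\varphi(x,y)].\tag{1}$$

**Protocols.** Clients write on a public board for any number of rounds, using public and private coins. The server has no data. It outputs a classifier $\hat g$ determined by the transcript and the public coins.

**The rate.** For a pair $e=\{k,l\}$ of distinct classes, the *overlap* at client $i$ is $o_{ie}=\min(a_{ik},a_{il})$. For $d>0$ define

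$$\Phi(d)=\max_{m_e\ge0,\ \delta_e\in[0,1]}\Big\{\sum_e m_e\delta_e:\ \ \sum_{e\ni k}m_e\le\pi_k\ \ \forall k,\quad \sum_e o_{ie}m_e\delta_e^2\le d\ \ \forall i\Big\}.\tag{2}$$

Informally, the two classes of $e$ are confusable on mass $m_e$ with margin $\delta_e$, and no client receives more than about $d$ nats of evidence.

The function $\Phi$ is nondecreasing, and

$$\Phi(\lambda d)\le\sqrt\lambda\,\Phi(d)\quad(\lambda\ge1),\qquad \Phi(d)\ge1/n\quad(d\ge1).\tag{3}$$

For the first bound, divide every $\delta_e$ by $\sqrt\lambda$. For the second, use one pair with $m_e=1/n$ and $\delta_e=1$.

In the variables $(m_e,m_e\delta_e)$, program (2) is convex, and the origin satisfies its $K+N$ constraints strictly. Lagrange duality gives

$$\Phi(d)=\min_{c,u\ge0}\Big\{d\sum_i c_i+\sum_k\pi_ku_k\Big\},\tag{4}$$

where the minimum is attained and is subject to

$$\delta\le C_e\delta^2+u_k+u_l\quad\text{for all }e=\{k,l\},\ \delta\in[0,1],\qquad C_e:=\sum_i c_io_{ie}.\tag{5}$$

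### 3.2 Method

Suppose that the current classifier predicts $k$ where another model predicts $l$. Whether it pays to change $k$ to $l$ there depends only on classes $k$ and $l$. A client holding both can therefore evaluate the effect on the global error, whatever else it lacks. The difficulty is to share these decisions among clients without losing factors of $K$ or $N$. The dual solution (4) tells us how.

Fix a complexity parameter $d\ge1$, and let $(c,u)$ attain $\Phi(400d)$ in (4). Call class $k$ *safe* if $u_k<1/4$. For a pair $e=\{k,l\}$ of safe classes, (5) with $\delta=1$ gives $C_e>1/2$. Taking $\delta=1/(2C_e)$ then gives

$$\frac1{4C_e}\le u_k+u_l<\frac12.\tag{6}$$

For distinct safe $k,l$, put $W_{kl}=(1+u_k-u_l)/2\in(3/8,5/8)$. Define an amendment probability and a score by

$$w_i(k,l)=W_{kl}\frac{c_io_{ie}}{C_e},\qquad r_i(k,l,y)=\frac{W_{kl}}{4C_e}\cdot\frac{o_{ie}}{a_{iy}}\big(\mathbf 1_{y=l}-\mathbf 1_{y=k}\big).$$

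Both are zero for all other $(k,l)$, and $r_i=0$ when $a_{iy}=0$. In every case,

$$4c_ia_{iy}\,r_i(k,l,y)=w_i(k,l)\big(\mathbf 1_{y=l}-\mathbf 1_{y=k}\big).\tag{7}$$

Unlike an importance weight, the factor $o_{ie}/a_{iy}$ is at most one for $y\in e$. By (6), every nonzero score satisfies

$$|r_i(k,l,y)|\le\tfrac58(u_k+u_l)\le\tfrac5{16}.\tag{8}$$

> **Algorithm 1: FedAmend**
>
> **Input:** the class $\mathcal F$, the table $(n_{ik})$, the parameter $d$, the number of rounds $T$.
>
> Initialize $g$ to a constant safe class. If there is none, return any constant classifier.
>
> For $t=T,T-1,\dots,1$, repeat the following $N$ times.
>
> 1. Draw a client $i$ uniformly with public coins. Suppose this is its $v$-th call in round $t$.
> 2. Client $i$ takes its next $b=\big\lfloor n_i/\big(t(t+1)v(v+1)\big)\big\rfloor$ unused examples. It publishes a maximizer $\hat f\in\mathcal F$ of
> $$S(f)=\sum_{(x,y)\text{ in the batch}}\ln\big(1+r_i(g(x),f(x),y)\big).$$
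> 3. Draw a public uniform $\xi\in[0,1)$. Replace $g(x)$ by $\hat f(x)$ at every $x$ with $\xi<w_i(g(x),\hat f(x))$.
>
> **Output:** $g$, stored as the list of triples $(i,\hat f,\xi)$.

No client runs out of data, because $\sum_{t\ge1}1/(t(t+1))=1$. The classifier $g$ only ever predicts safe classes.

The next lemma is the center of the argument. Each local score measures global progress exactly, and together the local objectives detect any better classifier.

**Lemma 1.** *Let $g$ take only safe values, and let $f$ be any classifier. Let $g'$ result from step 3 with client $i$ and model $f$. Writing $r_i=r_i(g(x),f(x),y)$,*

$$\mathrm{err}(g)-\mathbb E_\xi\,\mathrm{err}(g')=4c_in_i\,\mathbb E_{P_i}r_i,\tag{9}$$

$$\sum_i4c_in_i\,\mathbb E_{P_i}\ln(1+r_i)\ge\tfrac12\big(\mathrm{err}(g)-\mathrm{err}(f)\big)-2\sum_k\pi_ku_k.\tag{10}$$

**Proof:** The left side of (9) is $\mathbb E_P\big[w_i(g(x),f(x))(\mathbf 1_{y=f(x)}-\mathbf 1_{y=g(x)})\big]$. Now apply (7) and (1).

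By (1), inequality (10) follows once we show, for safe $k$ and all $l,y$, that

$$\sum_i4c_ia_{iy}\ln\big(1+r_i(k,l,y)\big)\ge\tfrac12(\mathbf 1_{y=l}-\mathbf 1_{y=k})-2u_y.\tag{11}$$

If $l=k$, or $y\notin\{k,l\}$, or $l$ is not safe, the left side is zero. The right side is then nonpositive, using $u_l\ge1/4$ in the last case.

Otherwise, use $\ln(1+r)\ge r-r^2$, valid for $r\ge-1/2$. Since $\sum_iw_i(k,l)=W_{kl}$, (7) and (8) give

$$\sum_i4c_ia_{iy}r_i=W_{kl}(\mathbf 1_{y=l}-\mathbf 1_{y=k}),\qquad \sum_i4c_ia_{iy}r_i^2\le\tfrac58W_{kl}(u_k+u_l)\le\tfrac12(u_k+u_l).$$

For $y=l$, the left side of (11) is at least $W_{kl}-\frac12(u_k+u_l)=\frac12-u_l$. For $y=k$, it is at least $-W_{kl}-\frac12(u_k+u_l)=-\frac12-u_k$. ∎

The tilt $u_k-u_l$ in $W_{kl}$ charges the variance to the true label alone. This matters in the agnostic setting, where a model may predict a rare class far more often than that class occurs.

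### 3.3 Convergence Analysis

We first bound the error of one local step. Let $\Gamma(m)$ be the largest number of labelings that $\mathcal F$ induces on $m$ points. We consider three cases, always with $d\ge1$:

- **(a)** $|\mathcal F|\le M$ and $d=\ln M$.
- **(b)** $|\mathcal F|\le M$ and $d=2\ln M$, and step 2 samples $\hat f$ with probability proportional to $e^{S(f)}$ instead of maximizing.
- **(c)** $\mathcal F$ is arbitrary, subject to the usual measurability conditions, and $d\ge10\ln\Gamma(2n)$.

**Lemma 2.** *Fix $g$, a client $i$ and a fresh batch of size $b\ge0$. Write $r(f)=r_i(g(x),f(x),y)$ and $\bar r(f)=\mathbb E_{P_i}r(f)$. In each case, every $f\in\mathcal F$ satisfies*

$$\mathbb E\,\bar r(\hat f)\ge\mathbb E_{P_i}\ln(1+r(f))-\frac{2d}{b+1}.$$

**Proof:** For $b=0$ this follows from (8). For $b\ge1$ we prove it with the error term $d/b\le 2d/(b+1)$. Let $Y=\sup_{f'}[S(f')-b\bar r(f')]$, so that $b\bar r(\hat f)\ge S(\hat f)-Y$.

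(a) Each $f'$ has $\mathbb E\,e^{S(f')-b\bar r(f')}=\big((1+\bar r(f'))e^{-\bar r(f')}\big)^b\le1$. Hence $\mathbb EY\le\ln\mathbb Ee^Y\le\ln M$. The claim follows from $S(\hat f)\ge S(f)$.

(b) Given the batch, the mean of $S(\hat f)$ equals $\ln\sum_{f'}e^{S(f')}$ minus the entropy of $\hat f$. It is therefore at least $S(f)-\ln M$. Combine this with $\mathbb EY\le\ln M$.

(c) Draw an independent second batch with scores $r'$. By Jensen's inequality, $\mathbb EY\le\mathbb E\sup_{f'}\sum X$, where $X=\ln(1+r)-r'$ and the sum runs over paired examples. Swapping the examples in a pair turns $X$ into $X'=\ln(1+r')-r$. For $|r|,|r'|\le5/16$,

$$\frac{X+X'}2\le-\frac{r^2+r'^2}6,\qquad\Big(\frac{X-X'}2\Big)^2\le\frac{25}{16}(r-r')^2\le\frac{25}8(r^2+r'^2).$$

Since $\cosh z\le e^{z^2/2}$,

$$\tfrac12\big(e^{X/10}+e^{X'/10}\big)\le\exp\big((\tfrac1{64}-\tfrac1{60})(r^2+r'^2)\big)\le1.$$

Independent random swaps preserve the law of the two batches, on which $\mathcal F$ has at most $\Gamma(2n)$ labelings. The argument of (a) now gives $\mathbb EY\le10\ln\Gamma(2n)$. ∎

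**Theorem 1.** *In each of cases (a), (b) and (c), for every table and every $P$, the output of FedAmend satisfies*

$$\mathbb E\,\mathrm{err}(\hat g)\le\mathrm{opt}+80\,\Phi(d)+e^{-T/2}.$$

**Proof:** Write $U=\sum_k\pi_ku_k$ and $D=d\sum_ic_i$, so that $U+400D=\Phi(400d)\le20\Phi(d)$. If no class is safe, then $4U\ge1$ and the claim is trivial.

Otherwise fix $f\in\mathcal F$. Let $\Delta$ and $\Delta'$ be the values of $\mathbb E\,\mathrm{err}(g)-\mathrm{err}(f)$ before and after one step of round $t$. Let $v_i$ and $b_i$ be the call number and batch size that client $i$ would have if it were drawn at this step. They are determined by the past, while the drawn client and the unused examples are independent of the past. Applying (9), Lemma 2 and (10) in turn gives

$$\Delta-\Delta'\ge\frac1N\Big(\frac\Delta2-2U-8d\sum_ic_i\,\mathbb E\frac{n_i}{b_i+1}\Big).$$

We have $n_i/(b_i+1)\le t(t+1)v_i(v_i+1)$. The variable $V=v_i-1$ is binomial with fewer than $N$ trials and success probability $1/N$, so

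$$\mathbb E\,v_i(v_i+1)=\mathbb E[V(V-1)]+4\,\mathbb EV+2\le7.$$

Therefore

$$\Delta'\le\Big(1-\frac1{2N}\Big)\Delta+\frac1{2N}\big(4U+112\,t(t+1)D\big).$$

Put $q=(1-\frac1{2N})^N\le e^{-1/2}$. Initially $\Delta\le1$, and round $t$ is followed by $t-1$ further rounds. Unrolling the recursion,

$$\begin{aligned}\mathbb E\,\mathrm{err}(\hat g)-\mathrm{err}(f)&\le q^T+\sum_{t\ge1}(1-q)q^{t-1}\big(4U+112\,t(t+1)D\big)\\&=q^T+4U+\frac{224\,D}{(1-q)^2}\ \le\ e^{-T/2}+4(U+400D).\end{aligned}$$

Finally, let $\mathrm{err}(f)$ approach $\mathrm{opt}$. ∎

### 3.4 Lower Bounds

A protocol *reveals at most $\beta$ nats* if, for every value of the public coins and every law of the data, the mutual information between data and transcript is at most $\beta$. A protocol with $B$ bits reveals at most $B$ nats.

**Theorem 2.** *For all $K$ and $M$ there is a class $\mathcal F$ of $M$ classifiers with the following property. Take any table, any $1\le\beta\le M/(8n)^8$, and any protocol that reveals at most $\beta$ nats. Then some $P$ whose Bayes classifier lies in $\mathcal F$ has*

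$$\mathbb E\,\mathrm{err}(\hat g)-\mathrm{opt}\ge\tfrac1{27}\,\Phi\big(\ln(M/\beta)\big).$$

**Proof:** Put $\Lambda=M/\beta$ and $d=\frac38\ln\Lambda$. Let $(m,\delta)$ attain $\phi=\Phi(d)$ in (2). We hide one informative feature among decoys whose means imitate each client's more frequent classes.

*Step 1: the instances.* An input is either a symbol $k\in[K]$ or a point $(e,z)$, with $e$ a pair of classes and $z\in\{\pm1\}^M$. For $e=\{k,l\}$ with $k<l$, set $\sigma_e(k)=1$ and $\sigma_e(l)=-1$. The classifier $f_j$ maps the symbol $k$ to $k$, and maps $(e,z)$ to the class $y\in e$ with $\sigma_e(y)=z_j$. Let $\mathcal F=\{f_1,\dots,f_M\}$.

An example of class $k$ falls in region $e\ni k$ with probability $m_e/\pi_k$, and otherwise equals the symbol $k$. Within a region, the signs are independent given the label.

Let $k(i,e)$ be a class of $e$ with the larger value of $a_{ik}$, and let $H=\lceil\sqrt n\rceil$. A coordinate of *type* $(i,h)\in[N]\times\{0,\dots,H\}$ has mean

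$$\frac hH\cdot\frac{\delta_e}2\,\sigma_e(k(i,e))$$

in region $e$, regardless of the label. Draw independent uniform types $\theta=(\theta_1,\dots,\theta_M)$, and call the resulting distribution $P^{0,\theta}$. Obtain $P^{j,\theta}$ from it by giving coordinate $j$ the mean $\sigma_e(y)\delta_e/2$. For $0\le j\le M$, let $\mathbb P_j$ denote the experiment that draws $\theta$ and runs the protocol on the instance $P^{j,\theta}$.

*Step 2: a good classifier identifies $j$.* Define the pseudometric

$$\rho_\theta(g,g')=\sum_em_e\delta_e\,P^{0,\theta}(g\ne g'\mid e).$$

Under $P^{j,\theta}$, the Bayes classifier is $f_j$. Region $e$ has mass $2m_e$, and disagreeing with $f_j$ there costs at least $\delta_e/2$. The sign $z_j$ is marginally uniform, so each input has at least $2/3$ of its probability under $P^{0,\theta}$. Hence the excess error of $g$ is at least $\frac23\rho_\theta(g,f_j)$.

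All means lie in $[-\frac12,\frac12]$, so $\rho_\theta(f_j,f_{j'})\ge3\phi/8$ for $j\ne j'$. The events $G_j=\{\rho_\theta(\hat g,f_j)<3\phi/16\}$ are thus disjoint. Outside $G_j$, the excess error under $P^{j,\theta}$ is at least $\phi/8$. We will show that

$$\frac1M\sum_{j=1}^M\big(\mathbb P_j(G_j)-\mathbb P_0(G_j)\big)\le\frac14.\tag{12}$$

Given (12), the average excess error is at least $\frac\phi8(\frac34-\frac1M)\ge\phi/16$. By (3), $\phi\ge\sqrt{3/8}\,\Phi(\ln\Lambda)$, and the theorem follows.

*Step 3: information about one coordinate.* Let $L$ consist of the public coins and the labels and regions of all examples. The law of $(L,\theta)$ is the same in every experiment. Let $Z_j$ collect the $j$-th signs of all examples, and let $\Pi$ be the transcript. Under $\mathbb P_0$ the $Z_j$ are independent given $(L,\theta)$, so

$$\sum_jI(Z_j;\Pi\mid L,\theta)\le\beta.\tag{13}$$

Fix $j$, $L$ and the other types $\theta_{-j}$. Write $\Pi_\nu$ for the law of the transcript when $Z_j\sim\nu$, and $\Pi_z$ when $Z_j=z$. Let $\nu^{i,h}$ be the law of $Z_j$ for type $(i,h)$, and let $I_{i,h}$ be the mutual information between $Z_j\sim\nu^{i,h}$ and $\Pi$. Every $\nu^{i,0}$ is the uniform law $\nu^0$. Let $\mu$ be the law of $Z_j$ under $\mathbb P_j$.

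For $\nu=\nu^{i,h}$ and any $\nu'$, convexity, Cauchy–Schwarz and Pinsker's inequality give

$$\mathrm{TV}(\Pi_{\nu'},\Pi_\nu)\le\mathbb E_{z\sim\nu'}\mathrm{TV}(\Pi_z,\Pi_\nu)\le\sqrt{\big(1+\chi^2(\nu'\|\nu)\big)I_{i,h}/2}.\tag{14}$$

The quantity $1+\chi^2$ is multiplicative over independent signs. For one sign whose mean changes from $\alpha\in[-\frac12,\frac12]$ to $\alpha'$, it is at most $1+\frac43(\alpha'-\alpha)^2$. We apply (14) in two ways.

(i) Move the signs of any set of clients from type $(i,h)$ to type $(i,h+1)$. Then $1+\chi^2\le(1+\frac1{3n})^n<2$, so the transcript law moves by at most $\sqrt{I_{i,h}}$. In particular, for every $h$,

$$\mathrm{TV}(\Pi_{\nu^0},\Pi_{\nu^{i,h}})\le J_i:=\sum_{h'=0}^H\sqrt{I_{i,h'}}.\tag{15}$$

(ii) Starting from $\nu^{i,H}$, give the signs of client $i$ alone their law under $\mu$. This affects only its examples that lie in some region $e$ with a label other than $k(i,e)$. Let $\kappa_i\ge1$ be the product of $1+\frac43\delta_e^2$ over these examples. The transcript law moves by at most $\sqrt{\kappa_iI_{i,H}}$. An example of client $i$ is of this kind in region $e$ with probability $o_{ie}m_e/n_i$, so (2) gives

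$$\mathbb E\kappa_i=\Big(1+\frac4{3n_i}\sum_eo_{ie}m_e\delta_e^2\Big)^{n_i}\le e^{4d/3}.\tag{16}$$

*Step 4: combining the clients.* Each message depends only on earlier messages and on its sender's data and coins. Given $(L,\theta_{-j})$, the other coordinates are independent across clients and independent of $Z_j$, with the same law under $\mathbb P_0$ and $\mathbb P_j$. For product laws $\nu=\bigotimes_i\nu_i$, the probability of a transcript $\tau$ therefore factors as

$$\Pi_\nu(\tau)=\prod_i\psi_{i,\tau}(\nu_i).$$

All our laws have full support, so they allow the same transcripts. For these transcripts, set $\nu_i^{i,H+1}=\mu_i$ and

$$R_{i,h}(\tau)=\frac{\psi_{i,\tau}(\nu_i^{i,h+1})}{\psi_{i,\tau}(\nu_i^{i,h})}\quad(0\le h\le H),\qquad\text{so that}\qquad\frac{\Pi_\mu(\tau)}{\Pi_{\nu^0}(\tau)}=\prod_{i,h}R_{i,h}(\tau).$$

The mean of $(1-R_{i,h})_+$ under $\Pi_{\nu^{i,h}}$ is exactly the total variation caused by changing the factor of client $i$. By (i) and (ii), it is at most $\sqrt{\kappa_iI_{i,h}}$. By (15), its mean under $\Pi_{\nu^0}$ is larger by at most $J_i$. Since $(1-\prod R)_+\le\sum(1-R)_+$ for nonnegative numbers,

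$$\mathrm{TV}(\Pi_{\nu^0},\Pi_\mu)\le\sum_i(\sqrt{\kappa_i}+H+1)J_i.$$

One more use of (15) gives, for every value of $\theta_j$,

$$\mathrm{TV}(\Pi_{\nu^{\theta_j}},\Pi_\mu)\le(H+3)\sum_{i,h}\sqrt{\kappa_iI_{i,h}}.$$

Now average over $L$, $\theta$ and a uniform $j$. By (13), the mean of $\sum_{i,h}I_{i,h}$ is at most $N(H+1)\beta/M$. By Cauchy–Schwarz, (16) and $N\le n$, the left side of (12) is at most

$$N(H+1)(H+3)\,e^{2d/3}\Lambda^{-1/2}\le15n^2\Lambda^{-1/4}\le\frac{15}{64}<\frac14.\qquad∎$$

Call a protocol *$\varepsilon$-private* if, for every value of the public coins, replacing one example changes the probability of each transcript by a factor of at most $e^\varepsilon$. For a family $\mathcal A$ of protocols, the minimax excess error is

$$\mathcal R(\mathcal A)=\sup_{|\mathcal F|\le M}\ \inf_{\text{protocol in }\mathcal A}\ \sup_P\ \big[\mathbb E\,\mathrm{err}(\hat g)-\mathrm{opt}\big].$$

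**Theorem 3 (minimax rate).** *Fix any table and $M\ge(8n)^{16}$. Let $\mathcal A$ be either of the following families:*

1. *all protocols with at most $B$ bits, where $N\lceil2\ln n\rceil\lceil\log_2M\rceil\le B\le\sqrt M$;*
2. *all $\varepsilon$-private protocols of any length, where $2\le\varepsilon\le\sqrt M/n$.*

*Then*

$$\tfrac1{39}\,\Phi(\ln M)\le\mathcal R(\mathcal A)\le115\,\Phi(\ln M).$$

**Proof:** Run FedAmend with $T=\lceil2\ln n\rceil$, so that $e^{-T/2}\le1/n\le\Phi(\ln M)$. It sends $NT$ model indices. For the first family, apply case (a) of Theorem 1.

For the second family, case (b) gives the constant $80\sqrt2+1<115$. Each example enters at most one batch. By (8), replacing it changes each weight $e^{S(f)}$ by a factor of at most $21/11$. Transcript probabilities therefore change by a factor of at most $(21/11)^2<e^2$.

For the lower bound, the transcript laws of an $\varepsilon$-private protocol on any two data sets are within a factor $e^{n\varepsilon}$. Such a protocol reveals at most $n\varepsilon$ nats. Both families thus satisfy the hypothesis of Theorem 2 with $\beta=\sqrt M$, and $\Phi(\frac12\ln M)\ge\Phi(\ln M)/\sqrt2$. ∎

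The hard instances have their Bayes classifier in $\mathcal F$. Dropping this assumption therefore costs only a constant factor.

FedAvg and FedShift return a single model of the local architecture, whereas FedAmend returns a list. The last theorem shows that leaving the class is necessary. Let

$$\gamma=\min_i\sum_{k:\,n_{ik}=0}\pi_k$$

be the least class mass that any one client lacks.

**Theorem 4.** *Let $\gamma>0$ and $0<\epsilon<1$. For every $M$ there is a class $\mathcal F$ of $M$ classifiers with the following property. Suppose a $B$-bit protocol always outputs a member of $\mathcal F$, and has expected error at most $(1-\epsilon)\gamma$ whenever $\mathrm{opt}=0$. Then*

$$B+2=\Omega\Big(\frac{\epsilon\sqrt M}{N2^N}\Big).$$

**Proof:** We use the following theorem of Sherstov (2014). Let $A_1,\dots,A_N\subseteq[M]$, and let player $i$ see every set except $A_i$. Deciding whether $\bigcap_iA_i$ is empty, with error probability at most $1/3$, requires $\Omega(\sqrt M/(N2^N))$ bits of randomized communication.

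Take inputs $(k,E)$ with $k\in[K]$ and $E\subseteq[M]$. Let $f_j(k,E)=k$ if $j\in E$, and let it be some other class otherwise. Given the sets $A_i$, concentrate class $k$ on the point $(k,E_k)$, where

$$E_k=\bigcap_{i:\,n_{ik}=0}A_i$$

and an intersection over no indices is $[M]$. If $n_{ik}>0$, then $E_k$ does not involve $A_i$. Player $i$ can therefore simulate client $i$.

If $j\in\bigcap_iA_i$, then $\mathrm{err}(f_j)=0$. If $j\notin A_i$ for some $i$, then $f_j$ is wrong on every class that client $i$ lacks, so $\mathrm{err}(f_j)\ge\gamma$. When the intersection is nonempty, the protocol thus finds an element of it with probability at least $\epsilon$.

Since $\gamma>0$, there are at least two players, and two players can check a candidate with one bit each. Repeating $\lceil2/\epsilon\rceil$ times decides disjointness with error at most $e^{-2}$, using $\lceil2/\epsilon\rceil(B+2)$ bits. ∎

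## 4 Rates for Standard Partitions

### 4.1 Impact of Data Heterogeneity

For two classes with $\pi_1=\pi_2=1/2$, program (2) gives

$$\Phi(d)=\tfrac12\min\Big\{1,\sqrt{d/n^*}\Big\},\qquad n^*=\max_i\min(n_{i1},n_{i2}).$$

The effective sample size is the largest minority count at a single client.

### 4.2 Impact of the Number of Classes per Client

Suppose each client has $n/N$ examples spread evenly over $s\ge2$ classes, and every pair of classes is held by equally many clients. Then

$$\Phi(d)=\frac12\min\Bigg\{1,\sqrt{\frac{2(K-1)Nd}{(s-1)n}}\Bigg\}.$$

For the lower bound, take $m_e=1/(K(K-1))$ and equal margins. For the upper bound, average the client constraints and apply Cauchy–Schwarz with $\sum_em_e\le1/2$.

Compared with identically distributed clients, the imbalance costs a factor $(K-1)/(s-1)$ in sample size. For three clients that each lack one of three classes, FedAmend has excess error $O(\sqrt{\ln M/n})$. By Theorem 4, a single-model protocol with $o(\sqrt M)$ bits has worst-case excess error at least $1/3-o(1)$ on the same table.

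### 4.3 Impact of Missing Pairs

Call a pair *missing* if no client holds both of its classes. Let $\omega$ be the least mass under $\pi$ of a set of classes that meets every missing pair. Let $o_*$ be the minimum of $\sum_io_{ie}$ over the other pairs. Then

$$\frac\omega2\le\Phi(d)\le\omega+\sqrt{\frac{Nd}{2o_*}}.$$

On the missing pairs, (2) is a fractional matching program, whose value lies between $\omega/2$ and $\omega$ by duality with vertex cover. The other pairs contribute at most the square-root term, by summing the client constraints and applying Cauchy–Schwarz.

Linking all classes through a chain of clients is thus not enough. If $K\ge4$ balanced classes form a ring and each client holds two neighbors, then $\Phi(d)=1/2$.

## 5 Conclusion

We determined, up to universal constants, the minimax excess error of agnostic federated classification for every pattern of class imbalance. The rate depends on how pairs of classes meet at clients. It is attained in logarithmically many rounds by amending predictions, and in general it cannot be attained by returning one model from the class.

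The results have limits. The lower bounds are worst cases over model classes and use inputs of dimension about $M$, so structured classes may allow better rates. The upper bound holds in expectation, assumes a public table of class counts, and treats local cost-sensitive training as an oracle. It remains open whether fewer rounds suffice, and what the rate becomes when the class-conditional laws also differ between clients.

## References

- S. Ahn, A. Özgür, M. Pilanci. Global multiclass classification and dataset construction via heterogeneous local experts. arXiv:2005.10848, 2020.
- M.-F. Balcan, A. Blum, S. Fine, Y. Mansour. Distributed learning, communication complexity and privacy. *COLT*, 2012.
- Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. *JCSS*, 2004.
- A. Blum, Y. Mansour. From external to internal regret. *JMLR*, 2007.
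- Y. Boykov, O. Veksler, R. Zabih. Fast approximate energy minimization via graph cuts. *IEEE TPAMI*, 2001.
- M. Braverman, A. Garg, T. Ma, H. L. Nguyen, D. P. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*, 2016.
- A. Breitholtz, E. Listo Zec, F. D. Johansson. Federated learning with heterogeneous and private label sets. arXiv:2508.18774, 2025.
- N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.
- I. Globus-Harris, M. Kearns, A. Roth. An algorithmic framework for bias bounties. *FAccT*, 2022.
- T. Hastie, R. Tibshirani. Classification by pairwise coupling. *Annals of Statistics*, 1998.
- D. Kane, R. Livni, S. Moran, A. Yehudayoff. On communication complexity of classification problems. *COLT*, 2019.
- S. P. Karimireddy et al. SCAFFOLD: Stochastic controlled averaging for federated learning. *ICML*, 2020.
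- T. Li et al. Federated optimization in heterogeneous networks. *MLSys*, 2020.
- A. McGregor et al. The limits of two-party differential privacy. *FOCS*, 2010.
- B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.
- F. McSherry, K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.
- A. K. Menon et al. Long-tail learning via logit adjustment. *ICLR*, 2021.
- O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. *NeurIPS*, 2014.
- Y. Shen, H. Wang, H. Lv. Federated learning with classifier shift for class imbalance. arXiv:2304.04972, 2023.
- A. A. Sherstov. Communication lower bounds using directional derivatives. *Journal of the ACM*, 2014.
- J. Zhang et al. Federated learning with label distribution skew via logits calibration. *ICML*, 2022.
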